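# A Short NP-Hardness Proof for Time-Dependent Shortest Paths without Waiting Based on a Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Time-Dependent Shortest Path Problem asks for an earliest-arrival path in a graph whose traversal times vary over time. Blanco, Borndörfer, and Maristany de las Casas showed that, without waiting, it is NP-hard when each traversal time function has at most one jump discontinuity. We give a simpler proof. It reduces directly from Partition, uses no penalty constant, and is verified by one identity. The instances are acyclic, with numbers encoded in binary. Their functions can be chosen either continuous with at most two linear pieces, or piecewise constant with at most one jump.

**2012 ACM Subject Classification** Theory of computation → Problems, reductions and completeness; Mathematics of computing → Paths and connectivity problems

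**Keywords and phrases** time-dependent shortest paths, non-FIFO networks, NP-hardness, flight planning

## 1 Introduction

The Time-Dependent Shortest Path Problem (TDSPP) is to reach a target node as early as possible when the duration of an arc depends on the moment at which it is entered. We study the version with a fixed departure time and no waiting. The FIFO property is not assumed, so entering an arc later may mean leaving it earlier.

Flight planning leads to problems of this type, with burnt fuel in the role of time. A climb may become possible only once the aircraft is light enough. The function on such an arc therefore has a single jump, from infinity down to a finite value.

The literature contains several hardness proofs. [8] shows that the TDSPP without waiting is NP-hard, and [9] proves hardness for a number of time-dependent path problems. [10] simplifies the argument of [8]. It also obtains strong NP-hardness for piecewise linear functions by way of a rational Subset Product problem. [4] treats variants in which waiting is penalized or limited, and [2] reduces Subset Sum to a related problem in interval temporal graphs. The closest work to ours is [1], whose Theorem 2 states that the TDSPP is NP-hard with at most one jump per function. Its proof, which credits [4], starts from the Exact Path Length problem of [7].

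We reprove this theorem. The outline is that of [1, 10]: the clock adds up numbers along a path, and the last arc evaluates the sum. Our simplification lies in that arc. In place of a penalty, it reflects the clock, so that the arrival time becomes the objective function of number partitioning. The only result we import is the NP-completeness of Partition.

Section 2 defines the problem. Section 3 reviews the earlier reductions, gives the proof, and carries it over to step functions.

## 2 The Time-Dependent Shortest Path Problem

Let $G=(V,A)$ be a directed graph. Traversing an arc $e$ that is entered at time $\tau\ge 0$ takes time $T(e,\tau)\in[0,\infty]$, where $\infty$ means that the arc is closed. Each *traversal time function* $T(e,\cdot)$ is given as a list of linear or infinite pieces, with rational breakpoints and coefficients written in binary.

► **Definition 1.** *Let $G$, $T$, and nodes $s,t\in V$ be given. For an $(s,t)$-path $(e_1,\dots,e_k)$, put $\tau_0=0$ and $\tau_i=\tau_{i-1}+T(e_i,\tau_{i-1})$. The arrival time of the path is $\tau_k$, or $\infty$ if it meets a closed arc. The TDSPP asks for an $(s,t)$-path with minimum arrival time.*

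Our graphs are acyclic, so it is immaterial whether a path may repeat nodes.

We use the following classical result [5], [3, Problem SP12]. Given positive integers $a_1,\dots,a_n$ in binary, with sum $S$, write $a(I)=\sum_{i\in I}a_i$. The *Partition* problem, to decide whether $a(I)=S/2$ for some $I\subseteq\{1,\dots,n\}$, is NP-complete.

## 3 A Reduction Based on a Reflection

### 3.1 The state of the art

The two shortest proofs known to us both test the clock against a prescribed value and charge a penalty if the test fails. The basic reduction in [10] uses a function that is constant except at one point. As [1] points out, this amounts to two jumps, so that reduction must be modified before it yields the theorem. [1] makes the test one-sided: a path that would finish too early pays a large constant, and a path that finishes too late loses anyway. The construction of a hard graph is left to the hardness theorem for Exact Path Length.

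With Partition, no test is needed. If a set weighs too little, its complement weighs too much by the same amount. It therefore suffices to let the last arc send time $\tau$ to time $\max\{\tau,S-\tau\}$. This min-max form of Partition is the standard one from scheduling on two identical machines [6], and representing subsets by increasing paths is folklore.ᵃ

### 3.2 The reduction

► **Theorem 2.** *The TDSPP of Definition 1 is NP-hard when every traversal time function has at most one jump discontinuity. This holds even for acyclic graphs and finite, continuous functions with at most two linear pieces.*

**Proof.** Given a Partition instance, take the nodes $s=0,1,\dots,n,n+1=t$ and an arc $(i,j)$ for all $i<j$. An arc into $j\le n$ takes time $a_j$. An arc into $t$, entered at time $\tau$, takes time $\max\{0,S-2\tau\}$. This instance has the stated form and is built in polynomial time.

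The $(s,t)$-paths correspond bijectively to the sets $I\subseteq\{1,\dots,n\}$, via their inner nodes. The path of $I$ enters its last arc at time $a(I)$, so it arrives at time

$$a(I)+\max\{0,\;S-2a(I)\}\;=\;\max\{a(I),\;S-a(I)\}. \tag{1}$$

Hence the minimum arrival time is at most $S/2$ if and only if $a(I)=S/2$ for some $I$. ◀

### 3.3 Step functions

Theorem 2 contains the statement of [1, Theorem 2]. The instances constructed in [1] have the additional feature of being piecewise constant, with a downward jump like that of a climb. Functions of this shape can be substituted into our instance without changing its optimum.

► **Corollary 3.** *The TDSPP of Definition 1 is NP-hard on acyclic graphs when every traversal time function is piecewise constant with at most one jump, which is downward. The value before the jump can be required to be finite, or to be infinite.*

**Proof.** Let the arcs into $t$ take time $S$ (respectively $\infty$) for $\tau<S/2$, and time $0$ for $\tau\ge S/2$. No path becomes faster, and paths with $a(I)\ge S/2$ keep their arrival time. One of the latter was optimal, because (1) is unchanged when $I$ is replaced by its complement. So the optimum stays the same. ◀

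Both results also hold with strictly positive traversal times: adding $1$ on all arcs into $t$ raises every finite arrival time by exactly $1$.

Like the theorem in [1], these are statements of ordinary NP-hardness for the TDSPP. We make no claim about the further aircraft performance assumptions of that paper.

## 4 Conclusion

We proved that the TDSPP without waiting is NP-hard with at most one jump per function. The earlier proofs were already short, and ours keeps their outline. It dispenses with the hardness theorem for Exact Path Length, the penalty constant, and the separate treatment of penalized and unpenalized paths. What remains is identity (1): a path splits the numbers into two groups, and its arrival time is the weight of the heavier group.

---

ᵃ Hardness for piecewise linear functions is known [10], so our contribution is the argument only. We have not compared it with the original texts of [8, 9], and we claim no priority for its individual ingredients.
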